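# Optimal detection delays in dependent functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly a change in the operator of a function-on-function regression can be detected. For Gaussian errors and a monitoring horizon $K$ there are three regimes. If the change is smooth relative to the errors, the optimal delay is $\log K$ divided by a Kullback–Leibler rate. For rougher changes this rate is infinite, and the optimal delay is asymptotically the root $\ell$ of $-\log\det_2(I+\ell T)=2\log K$, where $T$ is a signal-to-noise operator and $\det_2$ is the Carleman–Fredholm determinant. Its order lies strictly between $\sqrt{\log K}$ and $\log K$. Still rougher changes can be detected from the first affected curve. Outside a borderline range of logarithmic width, one open-end procedure attains these delays, including the constant, with false alarm probability tending to zero. It knows neither the regression operator, nor the covariances, nor the smoothness of the change. Predictors and errors may both be serially dependent, and the delay rates persist for sub-Gaussian linear errors.

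## 1 Introduction

Suppose that pairs of curves arrive one at a time and follow the model

$$Y_n(t)=\int_0^1X_n(s)\Psi_n(s,t)\,ds+\varepsilon_n(t),\qquad t\in[0,1],\ n\in\mathbb N. \tag{1.1}$$

We write this as $Y_n=\Psi_nX_n+\varepsilon_n$, with Hilbert–Schmidt operators $\Psi_n$. Following Chu, Stinchcombe, and White (1996), the first $m$ pairs form a stable calibration sample. One then monitors

$$H_0:\quad \Psi_n=\Psi\ \text{ for all } n$$

against

$$H_A:\quad \Psi_n=\Psi\ \text{ for } n<\nu,\qquad \Psi_n=\Psi+\Delta\ \text{ for } n\ge\nu,$$

where $\nu=m+k^*$ and $k^*\ge1$. The delay of a stopping time $\tau$ is $D(\tau)=\tau-\nu+1$. Thus $D\le0$ is a false alarm, and $D=1$ is immediate detection.

Aue, Hörmann, Horváth, and Hušková (2014) introduced this problem, with an application to air pollution. They project on fixed numbers of principal components, and prove a limit theorem under $H_0$ and consistency against changes visible in the projections. They leave open the use of increasingly many projections and the theory of the delay, for which their heuristics suggest a power of $m$. Their simulation design hints that the two questions are linked. Its error curves span a plane, so one true residual outside that plane would reveal a change. Yet the mean delays in their Table 5 are 11 to 48 curves for $m=120$. We ask what delay is possible when the whole curve is used.

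Polynomial delays for CUSUM monitoring were derived by Aue and Horváth (2004) and shortened by Kutta and Dörnemann (2025). Boniece, Horváth, and Trapani (2026) obtain arbitrarily small powers for time series in metric spaces. Bastian and Kutta (2025) reach the order $\log(m+k^*)$ for mean changes in dependent functional data. This order is optimal for scalar Gaussian observations; see Lorden (1971), Lai (1998) and Yu et al. (2023). For functional regression, Kumar et al. (2024) study retrospective localization with scalar responses, while Centofanti et al. (2021) and Forcina, Lepore, and Paynabar (2026) develop control charts. We know of no optimality theory for the delay in (1.1).

We show that the logarithmic order is optimal only for changes that are smooth relative to the errors, and we find what replaces it. In the example of Section 4.1, the curves $\Delta X_n$ have $g$ more derivatives than the errors. For a horizon proportional to $m$ the optimal delays are as follows.

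| relative smoothness | order of the optimal delay |
|---|---|
| $g>1/2$ | $\log m$ |
| $g=1/2$ | $\log m/\log\log m$ |
| $1/4<g<1/2$ | $(\log m)^{2g}$ |
| $g<1/4$ | $D=1$ |

One procedure attains all four, with the exact constant.

Several ingredients are classical. Gaussian measures are either equivalent or singular (Feldman (1958), Hájek (1958)), and modified Fredholm determinants appear in their densities (Shepp (1966)). Singularity underlies the near perfect classification of Delaigle and Hall (2012) and Berrendero, Cuevas, and Torrecilla (2018). It does not settle our problem: for $1/4<g\le1/2$ the pre-change and post-change laws are singular, but the delay diverges because $\Delta$ is unknown. Gaussian priors and fourth-power conditions on the signal come from nonparametric testing (Ermakov (1990), Ingster and Suslina (2003)). We also use mixture likelihood ratios (Pollak and Siegmund (1975)), the change of measure of Lai (1998), and blockwise constant weights (Cavalier and Tsybakov (2001)). Our contribution is the delay law under infinite information and its adaptive attainment under dependence.

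Section 2 contains the assumptions and estimators. Section 3 defines the procedure and states the main results, and Section 4 makes them explicit. Auxiliary results and proofs are in Sections 5 and 6.

We close with notation. We write $\|\cdot\|$ for the $L^2[0,1]$ and operator norms, $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm, and $|\cdot|$ for the Euclidean and $\ell^2$ norms. A prime denotes transposition, and $x\otimes y=\langle y,\cdot\rangle x$. Inequalities between operators are in the sense of quadratic forms. The positive constants $c$, and those implied by $\lesssim$, may vary from line to line. They may depend on the model, but not on $m$, $k^*$, time, window lengths or numbers of projections.

## 2 Estimation and information in dependent functional linear models

We quantify dependence as in Hörmann and Kokoszka (2010).

**Assumption 2.1.** *$(X_n,\varepsilon_n)=f(\omega_n,\omega_{n-1},\ldots)$ with iid $\omega_n$. For each $n$, the curves $X_n$ and $\varepsilon_n$ are centered, independent and have finite fourth moments. Replacing $\omega_{-\ell},\omega_{-\ell-1},\ldots$ by independent copies changes $(X_0,\varepsilon_0)$ by $\vartheta_\ell$ in the fourth-moment norm, where $\sum\vartheta_\ell<\infty$. The operator $C=E[X_0\otimes X_0]$ satisfies $\operatorname{tr}C^{1-s}<\infty$ for some $s\in(0,1)$.*

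**Assumption 2.2.** *$\varepsilon_n=\sum_r\eta_rf_{n,r}$ in mean square. Here the $f_{n,r}$ are deterministic functions, and the $\eta_r$ are independent with mean zero, variance one and $\sup_rE\exp(\eta_r^2/c_\eta^2)\le2$.*

This covers all Gaussian sequences, as well as linear processes whose innovations have independent, uniformly sub-Gaussian standardized scores.

From the first $N$ observations, with $r=N^{-1/5}$, compute

$$\hat C=\frac1N\sum_{k=1}^NX_k\otimes X_k,\qquad \hat S=r(\hat C+rI)^{-1},\qquad \hat\Psi=\Big(\frac1N\sum_{k=1}^NY_k\otimes X_k\Big)(\hat C+rI)^{-1}.$$

Let $\hat\varepsilon_k=Y_k-\hat\Psi X_k$. We estimate $\Sigma_h=E[\varepsilon_h\otimes\varepsilon_0]$ by

$$\hat\Sigma_h=\frac1N\sum_{k=1}^{N-h}\hat\varepsilon_{k+h}\otimes\hat\varepsilon_k,\qquad \hat\Sigma_{-h}=\hat\Sigma_h',\qquad h\ge0.$$

The number of projections and the ridge parameter at time $n$ are

$$q_n=\lfloor\exp\{(\log n)^{1/4}\}\rfloor,\qquad \rho_n=\exp\{-(\log n)^{1/2}\}.$$

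In the list $\log n,\ q_n,\ 1/\rho_n,\ n$, each term outgrows every power of its predecessor. We project on orthonormal systems $(\hat v_i)$ and $(\hat w_j)$ computed from the same $N$ observations.

**Assumption 2.3.** *The $\hat v_i$ depend on the predictors only. There are orthonormal bases $(v_i)$, $(w_j)$ and $c>0$ such that, under $H_0$ and with probability $1-O(N^{-c})$,*
$$\min_\pm\|\hat v_i\pm v_i\|+\min_\pm\|\hat w_j\pm w_j\|\le N^{-c},\qquad i,j\le q_{4N}.$$

Any two fixed bases qualify. So do the eigenfunctions of $\hat C$ and $\hat\Sigma_0$, if the $j$th eigenvalue gaps of $C$ and $\Sigma_0$ are $\gtrsim j^{-c}$ and the operators are injective. This follows from Lemma 5.1 below and Lemma 4.3 of Bosq (2000), which bounds the eigenfunction error by a multiple of the operator error divided by the gap.

So far, functional autoregressions are included. The optimality theory needs two further conditions.

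**Assumption 2.4.** *The sequences $(X_n)$ and $(\varepsilon_n)$ are independent.*

Call a positive array $(a_{ij})$ *regular* if
$$|\log(a_{ij}/a_{i'j'})|\lesssim|\log(i/i')|+|\log(j/j')|,$$
and likewise for sequences. Powers of $i$, $j$ and $i^2+j^2$ are regular, as are products of regular arrays.

**Assumption 2.5.** *There are regular sequences $(\lambda_i)$ and $(\sigma_j)$ such that the scores $z_{ni}=\langle X_n,v_i\rangle/\lambda_i$ and $e_{nj}=\langle\varepsilon_n,w_j\rangle/\sigma_j$, with autocovariances $\Xi_h=E[z_hz_0']$ and $\Gamma_h=E[e_he_0']$, satisfy the following.*

*(i) $\sum_h(\|\Xi_h\|+\|\Gamma_h\|)<\infty$. Both $\Xi_0$ and the covariance operator $\mathbf V$ of $(e_{nj})$ on $\ell^2(\mathbb Z\times\mathbb N)$ have bounded inverses.*

*(ii) For each $h\in\mathbb Z$, the block $(\Gamma_h(j,j'):j\le q,\ j'>q^2)$ tends to zero in norm as $q\to\infty$.*

*(iii) $\operatorname{Var}\{\sum_{k,k'}b_{kk'}(x'z_k)(y'z_{k'})\}\lesssim\sum_{k,k'}b_{kk'}^2$ for all unit vectors $x,y$ and all finite arrays $b$.*

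Part (ii) holds, for example, if the $\Gamma_h$ are diagonal. Given (i), part (iii) holds for Gaussian predictors, and for iid predictors with $\sup_{|x|=1}E(x'z_0)^4<\infty$. The procedure does not use $\lambda_i$ or $\sigma_j$.

The standardized coefficients of the change are
$$\theta_{ij}=\frac{\lambda_i}{\sigma_j}\langle\Delta v_i,w_j\rangle.$$
After the change, $e_{nj}$ is shifted by $(\Theta z_n)_j=\sum_i\theta_{ij}z_{ni}$. Each $\theta_j=(\theta_{ij})_{i\ge1}$ is square summable, since the $\lambda_i$ are bounded. The whole array need not be.

Let $P_{k-k'}$ be the time blocks of $\mathbf P=\mathbf V^{-1}$. Define the *information operator* $J$ on $\ell^2(\mathbb N^2)$ by
$$\theta'J\theta=\sum_{h\in\mathbb Z}E\big[(\Theta z_h)'P_h\Theta z_0\big].$$
By Lemma 5.4 it is bounded and has a bounded inverse. Put $\mathcal I(\Delta)=\frac12\theta'J\theta$ if $|\theta|<\infty$, and $\mathcal I(\Delta)=\infty$ otherwise. For Gaussian errors this is the Kullback–Leibler rate of the change.

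## 3 Optimal functional monitoring

The log-likelihood ratio of $\mathcal N(0,V+B)$ against $\mathcal N(0,V)$ at a vector $R$ is

$$\Lambda(R;V,B)=\tfrac12R'\{V^{-1}-(V+B)^{-1}\}R-\tfrac12\log\frac{\det(V+B)}{\det V}.$$

We apply it to residual scores, treating the coefficients of $\Delta$ as independent normal variables with variances $a_{ij}$. These variances range over a finite set $\mathcal A_n$, defined as follows. Divide $\{1,\ldots,q_n\}$ into cells according to the value of $\lfloor(\log n)^{1/16}\log i\rfloor$. Then $\mathcal A_n$ consists of the arrays $(a_{ij}:i,j\le q_n)$ that are constant on products of cells, with each value either $0$ or of the form $\exp\{u(\log n)^{-1/16}\}\in[\rho_n,1/\rho_n]$, $u\in\mathbb Z$. Hence

$$\log\#\mathcal A_n\lesssim(\log n)^{5/8}\log\log n. \tag{3.1}$$

At time $n>m$, use the estimators of Section 2 with $N$ the largest of $m,2m,4m,\ldots$ not exceeding $\max(m,n/2)$. Note that $n<4N$. Let $\ell\le\min\{n-m,(\log n)^2\}$, $q\le q_n$ and $a\in\mathcal A_n$. For $n-\ell<k,k'\le n$ and $j,j'\le q$, set

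$$\begin{aligned}
\hat R_{kj}&=\langle\hat\varepsilon_k,\hat w_j\rangle,\\
\hat V_{kj,k'j'}&=\langle\hat\Sigma_{k-k'}\hat w_{j'},\hat w_j\rangle+\rho_n1\{k=k',\,j=j'\},\\
\hat B_{kj,k'j'}&=1\{j=j'\}\sum_{i\le q_n}a_{ij}\langle X_k,\hat v_i\rangle\langle X_{k'},\hat v_i\rangle .
\end{aligned}$$

The detectors are
$$\hat\Lambda_n(\ell,q,a)=\Lambda(\hat R;\hat V,\hat B),\qquad \hat H_n=\hat R'\hat V^{-1}\hat R-q_n+\rho_n\operatorname{tr}\hat V^{-1},$$
where the Hotelling-type statistic $\hat H_n$ uses $\ell=1$ and $q=q_n$. A window is *admissible* if $\hat V$ is positive definite and $\|\hat SX_k\|\le\rho_n^2$ for all its times $k$. On other windows the detectors are set to zero. The condition on $\hat SX_k$ is an observable bound on the bias of $\hat\Psi X_k$, and makes smoothness assumptions on $\Psi$ unnecessary.

With a constant $\kappa\ge1$, define

$$\begin{aligned}
\tau_m^H&=\inf\{n>m:\hat H_n>q_n^{1/2}\log n\},\\
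\tau_m^\Lambda&=\inf\Big\{n>m:\max_{\ell,q,a}\hat\Lambda_n(\ell,q,a)>\kappa\big[\log(n-m)+(\log n)^{3/4}\big]\Big\},
\end{aligned}$$

and $\tau_m=\min(\tau_m^H,\tau_m^\Lambda)$. Limits are taken as $m\to\infty$ unless stated otherwise.

**Theorem 3.1.** *If $H_0$ and Assumptions 2.1–2.3 hold, then $P(\tau_m^H<\infty)\to0$. If in addition Assumption 2.4 holds and $\kappa\ge\kappa_0$, then $P(\tau_m<\infty)\to0$. The constant $\kappa_0\ge1$ depends only on $c_\eta$, and one may take $\kappa_0=1$ for Gaussian errors.*

From now on $\kappa\ge\kappa_0$. "Gaussian errors" means that the sequence $(\varepsilon_n)$ is jointly Gaussian. In upper bounds, $k^*$ may depend on $m$ in any way, and
$$L=\max(\log k^*,\beta\log m)$$
for an arbitrary fixed $\beta>0$. We call $d(K)$ a *lower bound for the delay* if, for every $\delta\in(0,1)$,

$$\lim_{K\to\infty}\ \sup_{m,\tau}\ \frac1K\sum_{k^*=1}^KP\big(1\le D(\tau)\le(1-\delta)d(K)\big)=0. \tag{3.2}$$

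The supremum is over all stopping times, including those that use $\Psi$ and the laws of the predictors and errors. Averaging over $k^*$ is necessary, since a rule can always bet on one change time. If $k^*\le K$ and $K\ge m^\beta$, then $L\le\log K$. Hence, for Gaussian errors and $\kappa=1$, the upper and lower bounds below match.

**Theorem 3.2.** *Let Assumptions 2.1–2.5 and $H_A$ hold with a fixed $\Delta\ne0$.*

*(i) For every $0<\mathcal I'<\mathcal I(\Delta)$, we have $P(1\le D(\tau_m)\le\kappa L/\mathcal I')\to1$.*

*(ii) If the errors are Gaussian and $\mathcal I(\Delta)<\infty$, then $\log K/\mathcal I(\Delta)$ is a lower bound for the delay.*

So every change is detected, and the delay is $o_P(L)$ whenever $\mathcal I(\Delta)=\infty$. In that case a lower bound has to reflect that $\Delta$ is unknown. We say that $\Delta$ is *random with profile* $(t_{ij})$ if the $\theta_{ij}$ are independent $\mathcal N(0,t_{ij})$ variables, independent of the predictors and errors, and $\sum t_{ij}\sigma_j^2/\lambda_i^2<\infty$. The last condition makes $\Delta$ Hilbert–Schmidt. Probabilities then include the draw of $\Delta$, and the rules in (3.2) may use the profile. Section 4.2 gives a version for fixed changes.

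Let $t_j=\sum_it_{ij}$, $Q=\operatorname{diag}(t_{ij})$ and $T=Q^{1/2}JQ^{1/2}$. If $\sum t_j<\infty$, then $\mathcal I(\Delta)<\infty$ almost surely and Theorem 3.2 applies. Suppose next that

$$\sum_jt_j=\infty,\qquad\sum_jt_j^2<\infty. \tag{3.3}$$

Then $T$ is Hilbert–Schmidt but has infinite trace. With $\varphi(x)=x-\log(1+x)$, put
$$\Phi(\ell)=\operatorname{tr}\varphi(\ell T)=-\log{\det}_2(I+\ell T),$$
and define $\ell^*(x)$ by $\Phi(\ell^*(x))=2x$. Monotone and dominated convergence give $\Phi(\ell)/\ell\to\infty$ and $\Phi(\ell)/\ell^2\to0$. Therefore

$$\ell^*(x)/\sqrt x\to\infty,\qquad \ell^*(x)/x\to0\qquad(x\to\infty). \tag{3.4}$$

The following is our main result.

**Theorem 3.3.** *Let Assumptions 2.1–2.5 and $H_A$ hold, with $\Delta$ random and its profile satisfying (3.3).*

*(i) If the profile is regular and $\sum_jt_j^2(\log j)^5<\infty$, then for every $\delta>0$,*
$$P\big(1\le D(\tau_m)\le(1+\delta)\ell^*(\kappa L)\big)\to1.$$

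*(ii) If the errors are Gaussian, then $\ell^*(\log K)$ is a lower bound for the delay.*

The formula has a simple interpretation. An eigenvalue $\mu$ of $\ell T$ supplies $\mu/2$ units of log-likelihood, and learning the corresponding coefficient costs $\frac12\log(1+\mu)$. Both totals are infinite, and the delay is set by their finite difference. Serial dependence enters only through $J$.

It remains to treat $\sum t_j^2=\infty$.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 and $H_A$ hold.*

*(i) Suppose that $\operatorname{Var}(\sum_jx_j\langle\varepsilon_0,w_j\rangle)\lesssim\sum_j\sigma_j^2x_j^2$ for all finite sequences $x$, with some $\sigma_j\gtrsim j^{-c}$. If $\Delta$, fixed or random, satisfies*
$$\frac1{q^{1/2}(\log q)^4}\sum_{j\le q}\frac{\langle\Delta X_1,w_j\rangle^2}{\sigma_j^2}\xrightarrow{P}\infty\qquad(q\to\infty), \tag{3.5}$$
*then $P(D(\tau_m^H)=1)\to1$. Under Assumption 2.4 also $P(D(\tau_m)=1)\to1$.*

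*(ii) Let Assumptions 2.4 and 2.5 hold, let $\Delta$ be random, and let $\sup_iP(|z_{1i}|\le x)\to0$ as $x\downarrow0$. If $q^{-1/2}(\log q)^{-4}\sum_{j\le q}t_j\to\infty$, then (3.5) holds. If merely $\sum t_j^2=\infty$, there are rules, using the model parameters and the profile, with false alarm probability tending to zero and $P(D=1)\to1$.*

The statement on $\tau_m^H$ involves no predictor after $X_\nu$. It therefore also covers a change in a functional autoregression.

Together, the theorems exhibit a gap. Take Gaussian errors, known model parameters, a nonzero profile, and the condition on the $z_{1i}$ in Theorem 3.4(ii). Then the optimal delay is either one curve or of larger order than $\sqrt{\log K}$, according as $\sum t_j^2$ diverges or converges.

## 4 Explicit delays

### 4.1 Kernels of Matérn type

Let $\sigma_j=j^{-\alpha}$ and $\lambda_i=i^{-\alpha'}$ with $\alpha,\alpha'>1/2$. Let $\langle\Delta v_i,w_j\rangle$ have variance $(i^2+j^2)^{-(\alpha+g)}$, where $\alpha+g>1$. The profile is regular, and $t_{1j}\asymp t_j\asymp j^{-2g}$.

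Since $J$ is bounded above and below and $\varphi$ is superadditive, $\Phi(\ell)\asymp\sum_j\varphi(\ell j^{-2g})$. This has order $\ell^{1/(2g)}$ for $1/4<g<1/2$, and order $\ell\log\ell$ for $g=1/2$. Under their respective assumptions, Theorems 3.2–3.4 now give the table in Section 1.

### 4.2 Fixed changes

Suppose that the errors are serially uncorrelated, and that $(\lambda_i^2,v_i)$ and $(\sigma_j^2,w_j)$ are the eigenpairs of $C$ and $\Sigma_0$. Then $\mathbf V$, $\Xi_0$ and $J$ are identities. The predictors may still be dependent.

Fix $\gamma\in(1/2,1)$ and $u_i\ge0$ with $0<\sum u_i<\infty$. Let $\mathcal D$ be the set of Hilbert–Schmidt operators $\Delta$ such that, as $q\to\infty$,
$$q^{\gamma-1}\sum_{j\le q}\theta_{ij}^2\to\frac{u_i}{1-\gamma}\quad\text{for each } i,\qquad\sum_{j\le q}|\theta_j|^2=O(q^{1-\gamma}).$$
Put
$$d_\gamma(x)=\left(\frac{2\,|\sin(\pi/\gamma)|}{\pi\sum_iu_i^{1/\gamma}}\;x\right)^{\gamma}.$$

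**Theorem 4.1.** *Let Assumptions 2.1–2.5 and $H_A$ hold in this setting, and let $\delta\in(0,1)$.*

*(i) For every $\Delta\in\mathcal D$, we have $P(1\le D(\tau_m)\le(1+\delta)d_\gamma(\kappa L))\to1$.*

*(ii) If the errors are Gaussian, then for any stopping times $\tilde\tau_m$ and any $K=K_m\to\infty$ there is a fixed $\Delta\in\mathcal D$ with*
$$\liminf_{m\to\infty}\frac1K\sum_{k^*=1}^KP\big(1\le D(\tilde\tau_m)\le(1-\delta)d_\gamma(\log K)\big)=0.$$

### 4.3 Conclusions

The order of the optimal delay in (1.1) is determined by the high frequencies of the response, which a fixed projection discards.

The results have limits. Exact optimality is proved for Gaussian errors and exogenous predictors. For $t_j$ within a few logarithmic factors of $j^{-1/2}$, we do not show that the optimum is attainable with unknown parameters. Curves are assumed to be fully observed. The tuning sequences were chosen for the proofs, and we make no claim about finite samples.

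## 5 Functional scores in the dependent setting

We use the Hanson–Wright inequality of Rudelson and Vershynin (2013), extended to the series in Assumption 2.2 by truncation. Let $x$ be a finite vector of linear functionals of the errors, with covariance matrix $V$. Let $A\ge0$ and $\tilde A=A^{1/2}VA^{1/2}$. Then

$$P(|x'Ax-\operatorname{tr}\tilde A|>u)\le2\exp\Big\{-c_0\min\Big(\frac{u^2}{\|\tilde A\|_{\mathcal S}^2},\frac u{\|\tilde A\|}\Big)\Big\}, \tag{5.1}$$

where $c_0$ depends only on $c_\eta$. In particular, $\operatorname{Var}(x'Ax)\lesssim\|\tilde A\|_{\mathcal S}^2$.

**Lemma 5.1.** *If $H_0$ and Assumption 2.1 hold, then with probability $1-O(N^{-1/20})$,*
$$\|\hat C-C\|_{\mathcal S}\le r^2,\qquad\max_{|h|\le(\log4N)^2}\|\hat\Sigma_h-\Sigma_h\|_{\mathcal S}\le N^{-1/20},$$
*and $\|(\hat\Psi-\Psi)x\|\le(1+\|\Psi\|_{\mathcal S})\|\hat Sx\|$ for all $x$.*

*Proof.* Let $U_k$ be one of $X_k\otimes X_k-C$, $\varepsilon_k\otimes X_k$ and $\varepsilon_{k+h}\otimes\varepsilon_k-\Sigma_h$, with $h=0$ in the first two cases. For $k>h$, replace the $\omega_j$, $j\le h$, in $U_k$ by independent copies. The result is independent of $U_0$, and differs from $U_k$ by $O(\vartheta_{k-h}+\vartheta_k)$ in the second-moment norm. Hence

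$$E\Big\|\sum_{k\le N}U_k\Big\|_{\mathcal S}^2\lesssim(1+h)N. \tag{5.2}$$

Put $\hat F=N^{-1}\sum_{k\le N}\varepsilon_k\otimes X_k$. With the required probability, we have $\|\hat C-C\|_{\mathcal S}\le r^2$, $\|\hat F\|_{\mathcal S}\le r$ and $N^{-1}\sum_{k\le N}\|\varepsilon_k\|^2\le N^{1/20}$. The identity $\hat\Psi-\Psi=(\hat F/r-\Psi)\hat S$ gives the last claim. Since $\|\hat S\hat C^{1/2}\|^2\le r$, it also gives
$$\frac1N\sum_{k\le N}\|\hat\varepsilon_k-\varepsilon_k\|^2=\|(\hat\Psi-\Psi)\hat C^{1/2}\|_{\mathcal S}^2\lesssim r.$$
By the Cauchy–Schwarz inequality, replacing residuals by errors changes each $\hat\Sigma_h$ by $O(r^{1/2}N^{1/40})=o(N^{-1/20})$. Now (5.2) and a union bound over $h$ finish the proof. □

The next lemma removes the estimators from the detectors. For a given window, let $R_{kj}=\langle Y_k-\Psi X_k,w_j\rangle$, and let $V$ be the covariance matrix of the $\langle\varepsilon_k,w_j\rangle$. Put $V_\rho=V+\rho_nI$, and define $B$ like $\hat B$ with $v_i$ in place of $\hat v_i$. Set
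$$\Lambda_n^\circ=\Lambda(R;V_\rho,\hat B),\qquad H_n^\circ=R'V_\rho^{-1}R-\operatorname{tr}(V_\rho^{-1}V).$$

**Lemma 5.2.** *Let Assumptions 2.1–2.3 hold.*

*(i) Under $H_0$, with probability tending to one, $|\hat\Lambda_n-\Lambda_n^\circ|\le1$ and $|\hat H_n-H_n^\circ|\le1$ for all $n>m$, all admissible windows and all $q$ and $a$.*

*(ii) Under $H_A$, take deterministic $\ell\le(\log\nu)^2$, $q$ and $a$, and let $n=\nu+\ell-1$. With probability tending to one, this window is admissible and the same bounds hold for it. Under Assumption 2.5, moreover, $\Lambda_n^\circ=\Lambda(R;V,B)+o_P(1)$.*

*Proof.* Let $V_1,V_2\ge bI$ and $B_1,B_2\ge0$ be $d\times d$ matrices. The resolvent identity and the Lipschitz continuity of eigenvalues give

$$\begin{aligned}|\Lambda(R_1;V_1,B_1)-\Lambda(R_2;V_2,B_2)|\le{}&b^{-1}|R_1-R_2|(|R_1|+|R_2|)\\&+(b^{-2}|R_1|^2+b^{-1}d)(\|V_1-V_2\|+\|B_1-B_2\|).\end{aligned} \tag{5.3}$$

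When $b=\rho_n/2$, the same bound holds for the Hotelling statistic, up to a constant factor.

Let $\mathcal G_m$ be the event that the bounds of Lemma 5.1 and Assumption 2.3 hold for all $N\in\{m,2m,4m,\ldots\}$, and that $\|\varepsilon_k\|\le\log n$ for all $n>m$ and $1\le k\le n$. Applying (5.1) to the first $q$ scores and letting $q\to\infty$ gives $P(\|\varepsilon_k\|>\log n)\lesssim e^{-c(\log n)^2}$. Hence $P(\mathcal G_m)\to1$. The detectors do not depend on the signs of $\hat v_i$ and $\hat w_j$, so we align these with $v_i$ and $w_j$.

On $\mathcal G_m$, consider an admissible window in which $\|Y_k-\Psi X_k\|\le(\log n)^2$ for all $k$. Then
$$|R|\le(\log n)^3,\qquad|\hat R-R|\lesssim\rho_n^2\log n,\qquad\|\hat V-V_\rho\|\lesssim n^{-c}.$$
With $b=\rho_n/2$ and $B_1=B_2=\hat B$, the right side of (5.3) is $O(\rho_n(\log n)^4)$. This proves (i).

In (ii) we have $N<\nu$, so the estimators are the same as under $H_0$. Also $\max_k\|X_k\|=O_P(\log n)$ over the window, so the above bound on $\|Y_k-\Psi X_k\|$ holds with probability tending to one.

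For admissibility, let $S=r(C+rI)^{-1}$. On $\mathcal G_m$ we have $\|\hat S-S\|\le r$ and $\hat V\ge\rho_nI/2$. If $c_i$ are the eigenvalues of $C$, then
$$E\|SX_k\|^2\le\sum_i\min(c_i,r)\le r^s\operatorname{tr}C^{1-s}.$$
So admissibility fails with probability $O(\ell r^s\rho_n^{-4})+o(1)=o(1)$.

Finally, $\|\hat B-B\|=O_P(n^{-c})$, and Assumption 2.5 gives $V\gtrsim q_n^{-c}I$. The last claim follows from (5.3) with $b\asymp q_n^{-c}$. □

Besides $\varphi$ we use $\chi(x)=\log(1+x)-x/(1+x)$. Since $\varphi'(x)=x/(1+x)$ and $\chi'(x)=x/(1+x)^2$, both functions are increasing. For $x\ge0$ and $b\ge1$,

$$\chi\le\varphi,\qquad\varphi(x)+\chi(x)=\frac{x^2}{1+x},\qquad b\varphi(x)\le\varphi(bx)\le b^2\varphi(x),\qquad\chi(bx)\le b^2\chi(x). \tag{5.4}$$

For a matrix $M\ge0$ and $A=M(I+M)^{-1}$,

$$\operatorname{tr}\chi(M)=-\log\det(I-A)-\operatorname{tr}A\ge\tfrac12\|A\|_{\mathcal S}^2. \tag{5.5}$$

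Write $[M]=\{\operatorname{tr}\varphi(M)\}^{1/2}$. This quantity is increasing in $M$ and depends only on the nonzero eigenvalues of $M$.

**Lemma 5.3.** *For Hilbert–Schmidt operators $M_1,M_2\ge0$, we have $|[M_1]-[M_2]|\le\|M_1-M_2\|_{\mathcal S}$.*

*Proof.* By (5.4), $\varphi(x)\ge x^2/\{2(1+x)\}$, so $(\sqrt\varphi)'\le1$. The left side is therefore at most the $\ell^2$ distance between the ordered eigenvalue sequences. By the Hoffman–Wielandt inequality (Bhatia and Elsner (1994)), this distance is at most $\|M_1-M_2\|_{\mathcal S}$. □

For a window of $\ell$ consecutive times, let $Z\theta$ have entries $(\Theta z_k)_j$ for $k$ in the window, and zero elsewhere. Let $V_{\ell,q}$ be the submatrix of $\mathbf V$ for these times and $j\le q$. Let $\theta^q$ be the restriction of $\theta$ to $j\le q$.

**Lemma 5.4.** *Let Assumptions 2.1 and 2.5 hold.*

*(i) $J$ is bounded with bounded inverse, and $E[(Z\theta)'\mathbf PZ\theta]=(1+o(1))\ell\,\theta'J\theta$ as $\ell\to\infty$, uniformly in $\theta\in\ell^2$.*

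*(ii) If $\ell$, $q_0$ and $\log q/\log q_0$ tend to infinity, the same holds with $V_{\ell,q}^{-1}$ in place of $\mathbf P$, uniformly over $\theta$ supported on $j\le q_0$.*

*(iii) Let $W\ge0$ be a deterministic matrix indexed like $V_{\ell,q}$. Let $Q=\operatorname{diag}(t_{ij})$ be restricted to $j\le q$, and put $M=Q^{1/2}Z'WZQ^{1/2}$. Then*
$$E\|M-EM\|_{\mathcal S}^2\lesssim\ell\,\|W\|^2\sum_jt_j^2.$$

*Proof.* (i) The expectation equals $\sum_{|h|<\ell}(\ell-|h|)E[(\Theta z_h)'P_h\Theta z_0]$. The $h$th expectation in this sum is at most $\|\mathbf P\|\|\Xi_h\||\theta|^2$ in absolute value. Hence $\ell^{-1}E[Z'\mathbf PZ]\to J$ in norm. Since $E|Z\theta|^2\asymp\ell|\theta|^2$ and $\mathbf P$ is bounded above and below, so is $J$.

(ii) Let $x$ be supported on a finite index set $U$, and let $V_U$ be the corresponding submatrix of $\mathbf V$. Then
$$x'V_U^{-1}x=\max_y\,(2x'y-y'\mathbf Vy)=x'\mathbf Px-\min_y\,(y-\mathbf Px)'\mathbf V(y-\mathbf Px),$$
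where $y$ ranges over vectors supported on $U$. Consequently,

$$x'\mathbf Px-\|\mathbf V\|\,|1_{U^c}\mathbf Px|^2\le x'V_U^{-1}x\le x'\mathbf Px. \tag{5.6}$$

It remains to show that $E|1_{U^c}\mathbf PZ\theta|^2=o(\ell|\theta|^2)$ for the index set $U$ of $V_{\ell,q}$. We use that $\mathbf P$ is a norm limit of polynomials in $\mathbf V$.

Let $\Pi_q$ be the projection on $j\le q$. Assumption 2.5(i)–(ii) and dominated convergence give $\|(I-\Pi_{q^2})\mathbf V\Pi_q\|\to0$. By induction, $\|(I-\Pi_{q^{2^d}})\mathbf V^d\Pi_q\|\to0$ for every $d$. Hence $\|(I-\Pi_q)\mathbf P\Pi_{q_0}\|\to0$, which handles the indices $j>q$.

By Assumption 2.5(i), $\mathbf V$ is a norm limit of operators that are banded in time, and hence so is $\mathbf P$. Approximate $\mathbf P$ within $\delta$ by an operator of bandwidth $b$. This operator moves only the first and last $b$ times out of the window. The times outside the window thus contribute $O((\delta^2\ell+b)|\theta|^2)$, and $\delta$ is arbitrary.

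(iii) The entry of $M$ at $(ij,i'j')$ is $(t_{ij}t_{i'j'})^{1/2}\sum_{k,k'}W_{kj,k'j'}z_{ki}z_{k'i'}$. By Assumption 2.5(iii), the variances of all entries sum to at most a constant times
$$\sum_{j,j'}t_jt_{j'}\sum_{k,k'}W_{kj,k'j'}^2\le\sum_jt_j^2\sum_k\sum_{k',j'}W_{kj,k'j'}^2\le\ell\,\|W\|^2\sum_jt_j^2.\qquad\square$$

## 6 Proofs

**Proof of Theorem 3.1.** By Lemma 5.2(i) it suffices to treat $H_n^\circ$ and $\Lambda_n^\circ$, with the thresholds lowered by one. The vector $x=V_\rho^{-1/2}R$ has covariance at most $I$. So (5.1) gives $P(H_n^\circ>q_n^{1/2}\log n-1)\le2e^{-c(\log n)^2}$, which is summable. This proves the first claim.

For the second, condition on the predictors, which fixes $\hat B$. With $M=V_\rho^{-1/2}\hat BV_\rho^{-1/2}$ and $A=M(I+M)^{-1}$,
$$2\Lambda_n^\circ=x'Ax+\log\det(I-A).$$
For Gaussian errors, $E\exp(x'Ax/2)\le\det(I-A)^{-1/2}$, so $P(\Lambda_n^\circ>u)\le e^{-u}$. In general, by (5.5), the event $\Lambda_n^\circ>u$ implies
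$$x'Ax-E[x'Ax]>2u+\tfrac12\|A\|_{\mathcal S}^2.$$
By (5.1) this has probability at most $2e^{-2c_0u}$, and we take $\kappa_0=\max\{1,1/(2c_0)\}$.

In both cases $P(\Lambda_n^\circ>u)\le2e^{-u/\kappa_0}$. By (3.1), the number of triples $(\ell,q,a)$ is $\exp\{o((\log n)^{3/4})\}$. The union bound is therefore at most a constant times
$$\sum_{k\ge1}k^{-1}\exp\{-\tfrac12(\log(m+k))^{3/4}\},$$
which tends to zero by dominated convergence. □

The next two lemmas reduce the upper and lower bounds to statements about one window.

**Lemma 6.1.** *Let Assumptions 2.1–2.5 and $H_A$ hold. Take deterministic $\ell=O(L)$, $q\le q_n$ and $a\in\mathcal A_n$, where $n=\nu+\ell-1$. Put $\tilde Q=\operatorname{diag}(a_{ij}\lambda_i^2/\sigma_j^2:i\le q_n,\ j\le q)$ and*
$$F=V_{\ell,q}^{-1/2}Z\tilde Q^{1/2},\qquad M=FF',\qquad A=M(I+M)^{-1},\qquad y=V_{\ell,q}^{-1/2}Z\theta^q.$$
*Then, for every $\delta'\in(0,1)$,*
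$$P(1\le D(\tau_m)\le\ell)\ge P\big((1-\delta')y'Ay-(1+\delta')\operatorname{tr}\chi(M)\ge2(1+\delta')\kappa L\big)-o(1).$$

*Proof.* By Theorem 3.1, $P(\tau_m<\nu)\to0$. The threshold at time $n$ is at most $(1+o(1))\kappa L$. By Lemma 5.2(ii) we may replace the detector by $\Lambda(R;V,B)$.

Let $x=V_{\ell,q}^{-1/2}(e_{kj})$, which has covariance $I$. A likelihood ratio is invariant under invertible linear maps, so
$$2\Lambda(R;V,B)=y'Ay-\operatorname{tr}\chi(M)+2x'Ay+(x'Ax-\operatorname{tr}A).$$
Given the predictors and $\Delta$, the last two terms are centered. The first has variance at most $4y'Ay$, and the second has variance $O(\operatorname{tr}\chi(M))$ by (5.1) and (5.5). Their sum is therefore at least $-\delta'y'Ay-\delta'\operatorname{tr}\chi(M)-O_P(1)$. □

For Gaussian errors, consider the scores $\langle Y_n-\Psi X_n,w_j\rangle/\sigma_j$ with $1\le n<\nu+\ell$ and $j\le q$, and call their index set $U$. Let $\Lambda^{(q)}$ be their log-likelihood ratio for $H_A$ against $H_0$, given all predictors.

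**Lemma 6.2.** *Let $\ell=O(\log K)$ and $\delta\in(0,1)$. Suppose that, under $H_A$,*
$$\limsup_{q\to\infty}P\big(\Lambda^{(q)}>(1-\delta/2)\log K\big)\to0\qquad(K\to\infty),$$
*uniformly in $\nu$. Then $\sup_{m,\tau}K^{-1}\sum_{k^*\le K}P(1\le D(\tau)\le\ell)\to0$.*

*Proof.* Write $P_0$ for the law under $H_0$. If an event $\mathcal E$ is determined by the predictors and the above scores, then
$$P(\mathcal E)\le K^{1-\delta/2}P_0(\mathcal E)+P\big(\Lambda^{(q)}>(1-\delta/2)\log K\big).$$
As $q\to\infty$, such events approximate $\{\nu\le\tau<\nu+\ell\}$ under both laws simultaneously. Since $\sum_\nu P_0(\nu\le\tau<\nu+\ell)\le\ell$, the average over $k^*$ is at most $\ell K^{-\delta/2}+o(1)$. □

**Proof of Theorem 3.2.** (i) Let $\ell=\lfloor\kappa L/\mathcal I'\rfloor$ and $\mathcal I'<\mathcal I''<\mathcal I(\Delta)$. We first choose a fixed $q$ with $\liminf E|y|^2/\ell>2\mathcal I''$. If $|\theta|=\infty$, this is possible because $E|y|^2\gtrsim\ell|\theta^q|^2$. Otherwise, apply Lemma 5.4(ii) to $\theta^{q_0}$, with first $q_0$ and then $q$ large. The remaining coefficients change $(E|y|^2/\ell)^{1/2}$ by $O(|\theta-\theta^{q_0}|)$.

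Fix $p$ and take $a_{ij}=1\{i\le p\}$, which belongs to $\mathcal A_n$ for large $m$. Let $\theta^{pq}$ be the restriction of $\theta^q$ to $i\le p$. Put $u=\tilde Q^{-1/2}\theta^{pq}$ and $y_p=Fu$. Then
$$y_p'Ay_p=|y_p|^2-u'F'(I+FF')^{-1}Fu\ge|y_p|^2-|u|^2,$$
and $|u|$ does not depend on $m$. Assumption 2.5(iii) gives $\operatorname{Var}|y_p|^2=O(\ell)$. Also $\operatorname{tr}\chi(M)\le pq\log(1+\|M\|)=O_P(\log\ell)$. Finally,
$$(y'Ay)^{1/2}\ge(y_p'Ay_p)^{1/2}-|y-y_p|,\qquad E|y-y_p|^2\lesssim\ell\,|\theta^q-\theta^{pq}|^2.$$
Thus $\liminf P(y'Ay\ge2\mathcal I''\ell)$ is arbitrarily close to one when $p$ is large. Lemma 6.1 with a small $\delta'$ gives the claim.

(ii) Let $\ell=\lfloor(1-\delta)\log K/\mathcal I(\Delta)\rfloor$. Given the predictors, $\Lambda^{(q)}$ is $\mathcal N(G/2,G)$, where by (5.6)
$$G=(Z\theta^q)'V_U^{-1}Z\theta^q\le|\mathbf P^{1/2}Z\theta^q|^2.$$
For $q\ge p$, replacing $\theta^q$ by $\theta^{pp}$ changes $\ell^{-1/2}|\mathbf P^{1/2}Z\theta^q|$ by $O(|\theta-\theta^{pp}|)$ in the second-moment norm. By Lemma 5.4(i) and Assumption 2.5(iii), $\ell^{-1}|\mathbf P^{1/2}Z\theta^{pp}|^2\to(\theta^{pp})'J\theta^{pp}$ in probability. Since $p$ is arbitrary,
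$$\limsup_{q\to\infty}P\big(G>2(1-3\delta/4)\log K\big)\to0,$$
uniformly in $\nu$. Chebyshev's inequality now verifies the condition of Lemma 6.2. □

**Proof of Theorem 3.3.** (i) Let $\ell=\lfloor(1+\delta)\ell^*(\kappa L)\rfloor$ and $q=q_n$. By (3.4) and (5.4),
$$\ell\to\infty,\qquad\ell=o(L),\qquad\Phi(\ell)\ge2(1+\delta-o(1))\kappa L.$$

*Step 1: approximation of the profile.* Let $q_0$ be the right endpoint of the cell containing $\lceil\exp(L^{1/5})\rceil$. Since $\log n\asymp L$, we have $\log q/\log q_0\to\infty$. Let $Q_0$ be the restriction of $Q$ to $i,j\le q_0$.

Regularity gives $t_{i'j}\gtrsim t_{ij}$ for $i/2\le i'\le i$, and hence $t_{ij}\lesssim t_j/i$. Therefore

$$\|Q-Q_0\|_{\mathcal S}^2\lesssim q_0^{-1}\sum_jt_j^2+\sum_{j>q_0}t_j^2\lesssim1/L. \tag{6.1}$$

The array $t_{ij}\sigma_j^2/\lambda_i^2$ is regular. It thus varies by a factor $1+o(1)$ on each product of cells, and its logarithm is $O(L^{1/5})$ for $i,j\le q_0$. On each product of cells in this range, round its minimum down to the nearest permitted value, and put zero elsewhere. This defines an $a\in\mathcal A_n$ with
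$$(1-o(1))Q_0\le\tilde Q\le Q_0.$$

*Step 2: the random determinant.* The matrix $\bar M=F'F$ has the same nonzero eigenvalues as $M$. By Lemma 5.4(ii)–(iii),
$$E\bar M\ge(1-o(1))\ell\,\tilde Q^{1/2}J\tilde Q^{1/2},\qquad\|\bar M-E\bar M\|_{\mathcal S}=O_P(\sqrt\ell),\qquad\|M\|=O_P(\ell).$$
The operators $\tilde Q^{1/2}J\tilde Q^{1/2}$ and $J^{1/2}\tilde QJ^{1/2}$ have the same nonzero eigenvalues, and likewise with $Q$. Lemma 5.3, (5.4) and (6.1) yield

$$\begin{aligned}[M]&\ge(1-o(1))[\ell J^{1/2}Q_0J^{1/2}]-O_P(\sqrt\ell)\\&\ge(1-o(1))\Phi(\ell)^{1/2}-O(\ell/\sqrt L)-O_P(\sqrt\ell).\end{aligned}$$

Both error terms are $o_P(\sqrt L)$. With $\Upsilon=\operatorname{tr}\varphi(M)$, we obtain

$$\Upsilon\ge2(1+\delta-o_P(1))\kappa L,\qquad\|M\|=o_P(\Upsilon). \tag{6.2}$$

*Step 3: the signal.* Given the predictors, $y$ is centered normal with covariance at least $M$, because $\tilde Q\le Q$. Let $\mu_r$ be the eigenvalues of $M$, and let $\xi_r$ be independent standard normal variables. By monotonicity of eigenvalues, $y'Ay$ is conditionally stochastically larger than
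$$\sum_r\frac{\mu_r^2}{1+\mu_r}\,\xi_r^2.$$
By (5.4), this sum has mean $\Upsilon+\operatorname{tr}\chi(M)$ and variance at most $4\|M\|\Upsilon=o_P(\Upsilon^2)$. Using $\chi\le\varphi$, we get
$$(1-\delta')y'Ay-(1+\delta')\operatorname{tr}\chi(M)\ge(1-3\delta'-o_P(1))\Upsilon.$$
For small $\delta'$, (6.2) and Lemma 6.1 prove (i).

(ii) Let $\ell=\lfloor(1-\delta)\ell^*(\log K)\rfloor$. Then $\ell\to\infty$, $\ell=o(\log K)$ and $\Phi(\ell)\le2(1-\delta)\log K$. Restrict $Q$ to $j\le q$.

Given the predictors, the scores are $\mathcal N(0,V_U)$ under $H_0$ and $\mathcal N(0,V_U+ZQZ')$ under $H_A$. So, under $H_A$, the conditional law of $\Lambda^{(q)}$ is that of
$$\tfrac12\sum_r\{\mu_r\xi_r^2-\log(1+\mu_r)\},$$
where the $\mu_r$ are now the eigenvalues of $Q^{1/2}Z'V_U^{-1}ZQ^{1/2}$. By (5.6), this operator is at most $M=Q^{1/2}Z'\mathbf PZQ^{1/2}$. By (5.4), the conditional mean is at most $[M]^2/2$ and the conditional variance is at most $(1+\|M\|)[M]^2$.

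By Lemma 5.4(i), $EM$ is at most $(1+o(1))\ell$ times a compression of $T$. Lemmas 5.3 and 5.4(iii) therefore give, uniformly in $q$ and $\nu$,
$$[M]\le(1+o(1))\Phi(\ell)^{1/2}+O_P(\sqrt\ell),\qquad\|M\|=O_P(\ell).$$
The conditional mean is thus at most $(1-\delta+o_P(1))\log K$, and the conditional variance is $o_P((\log K)^2)$. Chebyshev's inequality and Lemma 6.2 complete the proof. □

**Proof of Theorem 3.4.** (i) Let $n=\nu$ and $q=q_\nu$. Put $\zeta=(\langle\Delta X_\nu,w_j\rangle)_{j\le q}$ and $G=\zeta'V_\rho^{-1}\zeta$. For large $m$ we have $\rho_\nu\le\min_{j\le q}\sigma_j^2$, so $V_\rho\lesssim\operatorname{diag}(\sigma_j^2)$. Since $(\log q)^4\sim\log\nu$, condition (3.5) gives $G/(q^{1/2}\log\nu)\to\infty$ in probability.

The error $\varepsilon_\nu$ is independent of $\zeta$. Expanding the quadratic form and using (5.1),
$$H_\nu^\circ=G+O_P(G^{1/2})+O_P(q^{1/2}).$$
The claims follow from Lemma 5.2(ii) and Theorem 3.1.

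(ii) Suppose that nonnegative variables $W_r$ satisfy $\sup_rP(W_r\le x)\le\delta$. Then every convex combination $W$ of them satisfies $P(W\le x/2)\le2\delta$. This is Markov's inequality for the total weight of the indices with $W_r\le x$.

Let $s_j=(\Theta z_\nu)_j$. When $t_j>0$, the ratio $s_j^2/t_j$ is distributed as $\xi^2\sum_i(t_{ij}/t_j)z_{\nu i}^2$, with an independent standard normal $\xi$. Applying the observation twice shows that

$$\sum_{j\le q}b_js_j^2\Big/\sum_{j\le q}b_jt_j\quad\text{is bounded away from zero in probability,} \tag{6.3}$$

uniformly in $q$ and in weights $b_j\ge0$ with nonzero denominator. The choice $b_j=1$ proves the first claim.

For the second, take $b_j=\min(t_j,1)$, so that $\sum b_j^2=\infty$. Choose $q(n)$ with $\Omega_n=\sum_{j\le q(n)}b_j^2\ge n^4$. Stop at the first $n>m$ with
$$\sum_{j\le q(n)}b_j\big\{\sigma_j^{-2}\langle Y_n-\Psi X_n,w_j\rangle^2-Ee_{nj}^2\big\}>\Omega_n^{3/4}.$$
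Under $H_0$ the sum is centered with variance $O(\Omega_n)$. The false alarm probability is thus $O(\sum_{n>m}n^{-2})$.

At $n=\nu$ the sum equals $G+O_P(G^{1/2}+\Omega_\nu^{1/2})$, where now $G=\sum_{j\le q(\nu)}b_js_j^2$. By (6.3) and $b_jt_j\ge b_j^2$, the ratio $G/\Omega_\nu$ is bounded away from zero in probability. Hence the rule stops at $\nu$ with probability tending to one. □

**Proof of Theorem 4.1.** Comparison with an integral shows that $\sum_j\varphi(xj^{-\gamma})$ is at most $c_\gamma x^{1/\gamma}$, and is asymptotic to it as $x\to\infty$. Here

$$c_\gamma=\int_0^\infty\varphi(v^{-\gamma})\,dv=\int_0^\infty\frac{v^{1-1/\gamma}}{1+v}\,dv=\frac\pi{|\sin(\pi/\gamma)|}. \tag{6.4}$$

(i) Let $\ell=\lfloor(1+\delta)d_\gamma(\kappa L)\rfloor$, $q=\ell^2$ and $t_{ij}=u_ij^{-\gamma}$. Fix a large $p$. Unless indicated otherwise, sums run over $j\le q$ and over those $i\le p$ with $u_i>0$. The cells containing $1,\ldots,p$ are eventually singletons. As in Step 1 above, some $a\in\mathcal A_n$ therefore gives $\tilde Q$ the entries $(1+o(1))t_{ij}$ on this index set, and zero elsewhere.

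Let $\zeta_{ij}=\sum_kz_{ki}(\Theta z_k)_j$ and $G=(\sum_kz_{ki}z_{ki'})_{i,i'}$, with $k$ running over the window. Assumption 2.5(iii) gives $G/\ell\to I$ in probability and $\operatorname{Var}\zeta_{ij}\lesssim\ell|\theta_j|^2$. Also $E\zeta_{ij}=\ell\theta_{ij}$.

Since $\mathbf V=I$, the matrix $M$ splits into blocks indexed by $j$. With $b_{ij}=\ell t_{ij}/(1+\ell t_{ij})$, we find
$$y'Ay=\sum_j\zeta_j'(\tilde Q_j^{-1}+G)^{-1}\zeta_j=\frac{1+o_P(1)}\ell\sum b_{ij}\zeta_{ij}^2,\qquad\operatorname{tr}\chi(M)=(1+o_P(1))\sum\chi(\ell t_{ij}).$$
The $b_{ij}$ decrease in $j$. Summation by parts and the definition of $\mathcal D$ give
$$\sum b_{ij}\theta_{ij}^2\sim\sum b_{ij}t_{ij}\asymp\ell^{1/\gamma-1},\qquad\sum b_{ij}|\theta_j|^2=O(\ell^{1/\gamma-1}).$$
Hence $\sum b_{ij}\operatorname{Var}\zeta_{ij}=o(\sum b_{ij}(E\zeta_{ij})^2)$. By the triangle inequality and (5.4),
$$y'Ay=(1+o_P(1))\,\ell\sum b_{ij}t_{ij}=(1+o_P(1))\sum(\varphi+\chi)(\ell t_{ij}).$$
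Because $1/\gamma<2$, the truncation at $j=\ell^2$ is negligible, and
$$\sum\varphi(\ell t_{ij})\sim c_\gamma\ell^{1/\gamma}\sum_{i\le p}u_i^{1/\gamma}.$$
For large $p$ the right side eventually exceeds $2(1+\delta)\kappa L$. Lemma 6.1 with a small $\delta'$ proves (i).

(ii) Let $\Delta$ be random with profile $t_{ij}=u_ij^{-\gamma}1\{j\ge j_i\}$. Since $\sum\sigma_j^2<\infty$, we can choose the $j_i$ so that $\sum t_{ij}\sigma_j^2/\lambda_i^2<\infty$. Condition (3.3) holds, and (6.4) gives $\ell^*(x)\ge d_\gamma(x)$.

The variables $\theta_{ij}^2$ and $|\theta_j|^2$ are independent across $j$ and have variances $O(j^{-2\gamma})$. Kolmogorov's strong law with norming $q^{1-\gamma}$ shows that $\Delta\in\mathcal D$ almost surely. By Theorem 3.3(ii), the expectation over $\Delta$ of the average in the statement tends to zero. By Fatou's lemma, its lower limit is zero for almost every $\Delta$. □
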